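\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Aut}{Aut}
\newcommand{\pl}{{+}}
\newcommand{\mi}{{-}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Polar Codes at Capacity Have Many\\ Non-Affine Automorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanov and Urbanke showed that Ar{\i}kan's polar codes of rate equal to capacity have few affine automorphisms. We ask how many automorphisms these codes have altogether.

For every binary memoryless symmetric channel with capacity strictly between 0 and 1, the answer at length $n$ is $2^{n^{\alpha+o(1)}}$ with $1/2\le\alpha<1$, and we give a variational formula for $\alpha$. The exponent need not converge. For the erasure channel of capacity $1/2$ it oscillates, with lower limit $\log_4 3$. At any fixed positive rate below capacity, in contrast, the order of the group is quasi-polynomial in $n$ and is governed by a ratio of logarithms of two Bhattacharyya parameters.
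\end{abstract}

\section{Introduction}

The automorphisms of polar codes \cite{arikan} are used to count low-weight codewords \cite{bardet} and to build parallel decoders \cite{geiselhart}. Most of the work on them concerns affine permutations. There are only $2^{O(\log^2 n)}$ of those at length $n$, and the remaining automorphisms are often regarded as a feature of degenerate codes \cite{nested}.

Ivanov and Urbanke \cite{ivanov} asked which symmetries survive when the code is dictated by a channel. They fixed a channel $W$, took the polar codes of rate $I(W)$ designed for successive cancellation (SC) decoding, and showed that their affine automorphism groups stay close to the lower-triangular group. Does such a code also have few automorphisms when all permutations are allowed?

In this paper, we show that it has at least $2^{n^{1/2-o(1)}}$ of them whenever $0<I(W)<1$, and we determine the correct exponent of $n$ up to $o(1)$. Suitable capacity-achieving polar codes with polynomially small error probability also have $2^{n^{\Omega(1)}}$ automorphisms. At a fixed rate $0<R<I(W)$, only quasi-polynomially many are left.

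The argument of \cite{ivanov} uses the gap between the channels $W^{(-)}$ and $W^{(+)}$ to rule out symmetries. Here the same gap creates them. It grows along every polarization path, and once it is wide enough, one may add an arbitrary Boolean function of the remaining variables to the first variable. Our main task is to find the slowest possible growth. The lower bounds are elementary, while the upper bounds on the full group use the classification of 2-transitive groups.

\section{Background}

\subsection{Polar codes and monomial codes}
Throughout, $n=2^m$, $\log$ is to base 2, $(x)_+=\max\{x,0\}$, and $W$ is a fixed binary memoryless symmetric (BMS) channel with $0<I(W)<1$. Implied constants may depend on $W$ and on other fixed parameters.

For a word $u$ over $\{-,+\}$, the channel $W^{(u)}$ is obtained by applying the two transforms of \cite{arikan} in the order given by $u$, from left to right. Juxtaposition denotes concatenation, so $\mi u\pl^k$ is a minus, followed by $u$, followed by $k$ pluses. A \textit{run} is a maximal block of equal letters.

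A word $w=w_0\dots w_{m-1}$ corresponds to the monomial $\prod_{i:\,w_i=-}x_i$, viewed as a function on $\mathbb F_2^m$. A monomial code is spanned by the monomials of its \textit{information words}, and the other words are \textit{frozen}. The code is \textit{decreasing} if the information words are closed under the replacements $\mi\to\pl$ and $\mi\pl\to\pl\mi$. Both replacements upgrade the channel \cite{bardet}.

The polar code of dimension $k$ selects the $k$ words with the smallest error probabilities $P_e(W^{(w)})$. We break ties in any way that respects the two replacements, so the code is decreasing.

\subsection{Automorphism groups}
The group $\Aut(\mathcal C)$ consists of all permutations of $\mathbb F_2^m$ that preserve $\mathcal C$. A permutation is \textit{triangular} if it has the form
\begin{equation}\label{eq:tri}
x_i\to x_i+f_i(x_{i+1},\dots,x_{m-1}),\qquad 0\le i<m.
\end{equation}
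There are $2^{n-1}$ triangular permutations, and they form a Sylow 2-subgroup of the symmetric group. Those with all $f_i$ affine form the lower-triangular affine group $LTA(m)$, with the variables numbered in the reverse of the order in \cite{bardet}. This is a Sylow 2-subgroup of the general affine group $GA(m)$. A \textit{shear} is a map $x_i\to x_i+x^S$ that fixes the other variables, where $S\subseteq\{i+1,\dots,m-1\}$ and $x^S=\prod_{j\in S}x_j$.

\subsection{Channel parameters}
A BMS channel is a mixture of binary symmetric channels with a random crossover probability $p\le 1/2$ known to the receiver. Put $D=1-2p$. Besides $P_e=\mathbb E p$, we use the Bhattacharyya parameter $Z=\mathbb E\sqrt{1-D^2}$ and the parameter $\chi=\mathbb E D^2$. They satisfy the standard bounds
\begin{equation}\label{eq:compare}
Z^2/2\le 2P_e\le Z,\qquad \chi\le 1-2P_e\le\sqrt\chi,\qquad 1-Z\le I\le\chi\le 1-Z^2 .
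\end{equation}
Under one transform we have $I^++I^-=2I$, $1-2P_e^-=(1-2P_e)^2$ and
\begin{align}
Z^+&=Z^2, & Z\sqrt{2-Z^2}&\le Z^-\le 2Z-Z^2,\label{eq:Z}\\
\chi^-&=\chi^2, & \frac{2\chi}{1+\chi}&\le\chi^+\le 2\chi-\chi^2.\label{eq:chi}
\end{align}
For \eqref{eq:Z}, see \cite[Proposition 3.1]{yao}. The bounds on $\chi^+$ come from the identity
$$1-\chi^+=\mathbb E\,\frac{(1-D_1^2)(1-D_2^2)}{1-D_1^2D_2^2},$$
where $D_1,D_2$ are independent copies of $D$. The fraction is at least its numerator, and it is concave in each $D_i^2$.

We work on the logarithmic scale:
$$L(u)=-\log Z(W^{(u)}),\qquad \lambda(u)=-\log\chi(W^{(u)}),\qquad \ell(u)=-\log\big(2P_e(W^{(u)})\big).$$
A plus doubles $L$, and a minus lowers it by an amount in $[0,1]$. The same holds for $\lambda$ with the two letters exchanged. In particular,
\begin{equation}\label{eq:step}
L(uv)\ge L(u)-|v|,\qquad \lambda(uv)\ge\lambda(u)-|v|.
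\end{equation}
If $v$ has $j$ pluses, induction also gives
\begin{equation}\label{eq:double}
2^j(L(u)-|v|)\le L(uv)\le 2^jL(u).
\end{equation}

\section{Polar codes at capacity have many automorphisms}

\subsection{Earlier results}
Bardet et al.\ proved that every decreasing monomial code is invariant under $LTA(m)$ \cite{bardet}. Geiselhart et al.\ enlarged this group to a block lower-triangular one \cite{geiselhart}, and Li et al.\ showed that there are no further affine automorphisms \cite{li}. The theorem of \cite{ivanov} says that the blocks cannot grow with $m$ for polar codes of rate $I(W)$. The SC decoder absorbs $LTA(m)$ \cite{ae}, and Ye et al.\ found all affine automorphisms that it absorbs \cite{ye}.

The closest work on non-affine automorphisms is by Ma and Yan \cite{ma}. They exhibit such automorphisms, including nonlinear shears, for codes in which some variables are absent or occur only linearly, and for a code close to a Reed--Muller code of order $m-2$. These codes are specified by their generators, and codes designed for a fixed channel are not analyzed there.

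\subsection{New estimates on the size of the automorphism group}
We compare $W^{(-)}$ with $W^{(+)}$ after applying the same word $u$ to both.

\begin{defn}
Let $u$ range over all finite words, including the empty one, and let $j$ range over $\mathbb Z$. Put
\begin{align*}
\mathcal P&=\{2^j(L(\mi u),L(\pl u))\}, & F(t)&=\sup\{a:(a,b)\in\mathcal P,\ b\le t\},\\
\mathcal P^*&=\{2^j(\lambda(\pl u),\lambda(\mi u))\}, & F^*(t)&=\sup\{a:(a,b)\in\mathcal P^*,\ b\le t\}
\end{align*}
for $t>0$, and
$$\rho=\frac{\log Z(W^{(+)})}{\log Z(W^{(-)})},\qquad \sigma=\inf_u\frac{\lambda(\mi u)}{\lambda(\pl u)}.$$
\end{defn}

Lemma \ref{lm:ratio} shows that $\rho>2$ and $\sigma\ge2$. For the binary erasure channel (BEC) with erasure probability $\epsilon$, it also gives
$$\rho=\frac{\log\epsilon^2}{\log(2\epsilon-\epsilon^2)},\qquad \sigma=\frac{\log(1-\epsilon)^2}{\log(1-\epsilon^2)}.$$

\begin{thm}[Many automorphisms at capacity]\label{thm:main}
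Let $W$ be a BMS channel with $0<I(W)<1$, and fix $\gamma\ge0$. If $\gamma=0$, let $\mathcal C^m$ be the polar code of dimension $\lfloor nI(W)\rfloor$. If $\gamma>0$, let it be the polar code whose information words are those with $P_e(W^{(w)})\le n^{-\gamma}$. Then, as $m\to\infty$,
$$\log|\Aut(\mathcal C^m)|=n^{\alpha_\gamma(m)+o(1)},\qquad \alpha_\gamma(t)=\left(1-\frac{\max\{F((1+\gamma)t),\,F^*(t)\}}{t}\right)_+ .$$
The function $\alpha_\gamma$ is continuous, satisfies $\alpha_\gamma(2t)=\alpha_\gamma(t)<1$, and has minimum
$$\left(1-\max\left\{\frac{1+\gamma}{\rho},\frac1\sigma\right\}\right)_+ .$$
For the BEC with $\epsilon=1/2$, the minimum of $\alpha_0$ is $\log_43\approx0.792$, and it is attained exactly when $t$ is a power of two.
\end{thm}

The case $\gamma=0$ is the setting of \cite{ivanov}. There $\alpha_0\ge1/2$, and erasure channels with $\epsilon\to0$ show that no larger constant works for all channels. For $\epsilon=1/2$, the exponent has different limits along $m=2^j$ and $m=3\cdot2^j$.

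Since $\rho>2$, we may also take $1<\gamma<\rho-1$. The rate then tends to $I(W)$ by \cite{telatar}, the SC block error probability is at most $n^{1-\gamma}$, and there are still $2^{n^{\Omega(1)}}$ automorphisms.

\begin{thm}[Few automorphisms below capacity]\label{thm:below}
Let $W$ be a BMS channel, fix $0<R<I(W)<1$, and let $\mathcal C^m$ be the polar code of dimension $\lfloor nR\rfloor$. Put $d=\lceil\log\rho\rceil-1$ and $d'=\lfloor\log(2\rho-1)\rfloor$, so that $d'\in\{d,d+1\}$. Then
$$\Omega\big(m^{\max\{2,d\}}\big)\le\log|\Aut(\mathcal C^m)|\le O\big(m^{\max\{2,d'\}}\big).$$
If $\rho>4$, then $\mathcal C^m$ has non-affine automorphisms for all large $m$.
\end{thm}

On the BEC, $\rho>4$ means $\epsilon>(3-\sqrt5)/2$. For $\epsilon=3/4$ we get $d=3$, so even below capacity the group is eventually larger than all of $GA(m)$.

The proofs have three parts. We first reduce the problem to counting shears. We then measure how fast the two branches of the recursion separate. Finally, we locate the boundary between frozen and information words.

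\subsection{From automorphisms to shears}
\begin{defn}
Let $\mathcal C$ be a decreasing monomial code. A set $S\subseteq\{i+1,\dots,m-1\}$ is \textit{$i$-admissible} if the shear $x_i\to x_i+x^S$ preserves $\mathcal C$. Equivalently, every information word with $w_i=-$ remains an information word when $w_i$ is set to $+$ and all letters indexed by $S$ are set to $-$. We write $\kappa(\mathcal C)$ for the number of admissible pairs $(i,S)$.
\end{defn}

The empty set is always admissible. Moreover, an $i$-admissible set remains admissible under three operations.
\begin{enumerate}
\item Passing to a subset. This holds because $\mathcal C$ is decreasing.
\item Replacing $j\in S$ by a larger $j'\notin S$. Conjugation by $x_j\to x_j+x_{j'}$ turns the old shear into the product of the old and new shears.
\item Replacing $i$ by $i'<i$. The new shear is the commutator of the old one with $x_{i'}\to x_{i'}+x_i$.
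\end{enumerate}

\begin{ex}
Take the $(256,128)$ polar code for the BEC with $\epsilon=1/2$. Exchanging the two letters replaces $Z$ by $1-Z$, and the information words are those with $Z<1/2$. The set $\{4,5,6,7\}$ is 0-admissible if, for each $u$ of length 3, either $\pl u\mi^4$ is an information word or $\mi u\pl^4$ is frozen. By symmetry we may assume that $u$ starts with a plus. For $u=\pl\mi\mi$ we have $Z(W^{(\mi u)})>0.963$, and $0.963^{16}>1/2$. For the other three words we have $Z(W^{(\pl u)})<0.015$, and $16\cdot0.015<1/2$. Hence $x_0\to x_0+f(x_4,x_5,x_6,x_7)$ is an automorphism for every Boolean function $f$.
\end{ex}

\begin{lm}\label{lm:group}
Let $\mathcal C$ be a decreasing monomial code whose admissible sets have at most $\Delta$ elements. Then $\mathcal C$ has exactly $2^{\kappa(\mathcal C)}$ triangular automorphisms, and
$$\kappa(\mathcal C)\le\log|\Aut(\mathcal C)|\le2(\Delta+2)\,\kappa(\mathcal C).$$
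\end{lm}
\begin{proof}
Let $G=\Aut(\mathcal C)$, and let $T$ be its subgroup of triangular permutations.

\textit{The order of $T$.} A map \eqref{eq:tri} in which every $f_i$ is a sum of $i$-admissible monomials is a product of admissible shears. This gives $2^{\kappa(\mathcal C)}$ elements of $T$. For the converse, let $T_i\le T$ be the subgroup that fixes $x_{i+1},\dots,x_{m-1}$. The map $\pi\mapsto f_i$ is a homomorphism on $T_i$ with kernel $T_{i-1}$, where $T_{-1}$ is trivial. By operation 1, it suffices to show that $S$ is $i$-admissible whenever $\pi\in T_i$ and $x^S$ is maximal under divisibility among the monomials of $f_i$.

Let $gx_ih$ be a monomial of $\mathcal C$, with $g$ in the variables before $x_i$ and $h$ in those after it. Remove the variables of $S$ from $h$ to get $h'$. Then $(gx_ih')\circ\pi\in\mathcal C$. View it as a polynomial in $x_0,\dots,x_{i-1}$. Its coefficient at $g$ is $(x_i+f_i)h'$, because all other terms of $g\circ\pi$ are lexicographically smaller than $g$. By maximality, $x^Sh'$ arises exactly once in $f_ih'$. Since $\mathcal C$ is monomial, it contains $gx^Sh'=gx^Sh$, as required. Thus $T$ consists exactly of the maps listed above, and all their $f_i$ have degree at most $\Delta$.

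\textit{$T$ is a Sylow 2-subgroup of $G$.} Let $V_i$ be the span of the first $i$ unit vectors. A partition of $\mathbb F_2^m$ invariant under translations consists of the cosets of a subspace. If it is invariant under $LTA(m)$, this subspace is some $V_i$. Every 2-group of permutations lies in a conjugate of the triangular group, so it preserves a partition into blocks of size $2^i$ for every $i$. If the group contains $LTA(m)$, these must be the partitions into cosets of the $V_i$, and the group is triangular. Hence $T$ is a maximal 2-subgroup of $G$.

\textit{The primitive components of $G$.} Let $0=i_0<\dots<i_l=m$ be the indices for which $G$ permutes the cosets of $V_i$. Let $K_t$ be the kernel of the action on the cosets of $V_{i_t}$, so that $K_0=1$ and $K_l=G$. Fix $t\ge1$ and put $s=i_t-i_{t-1}$. The stabilizer of $V_{i_t}$ induces a primitive group $H\ge LTA(s)$ on $V_{i_t}/V_{i_{t-1}}$.

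Each orbit of the point stabilizer $H_0$ on nonzero vectors defines an $H$-invariant Cayley graph, which is connected by primitivity. The orbit therefore contains a vector with last coordinate 1. All such vectors lie in one orbit of the linear part of $LTA(s)$, so $H$ is 2-transitive.

For $s\ge3$, a 2-transitive group of degree $2^s$ is conjugate to a subgroup of $GA(s)$, or contains the alternating group $A_{2^s}$, or lies in $PGL(2,q)$ acting on the projective line with $q=2^s-1$ prime \cite[Section 7.7]{dixon}. The last case is impossible, since a transvection fixes $2^{s-1}\ge4$ points.

In the first case, $H$ contains a Sylow 2-subgroup of that copy of $GA(s)$, by comparison of orders. So $H_0$ contains a Borel subgroup of $GL(s,2)$ and is parabolic. It is transitive on nonzero vectors, so it equals $GL(s,2)$.

In the second case, $s\le\Delta+2$. Indeed, $T$ is transitive, so the stabilizer of $V_{i_t}$ in $T$ has odd index in its stabilizer in $G$. It therefore induces a Sylow 2-subgroup of $H$, of order at least $2^{2^s-2}$. But for $s\ge\Delta+3$ there are at most $2^{2^s-3}$ triangular maps in $s$ variables with all $\deg f_i\le\Delta$.

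\textit{The order of $G$.} Let $Q=K_t/K_{t-1}$, and let $|Q|_2$ be the largest power of two dividing $|Q|$. The product of these powers over $t$ is $|T|$. So it remains to prove that
\begin{equation}\label{eq:twopart}
\log|Q|\le2(\Delta+2)\log|Q|_2 .
\end{equation}
The group $Q$ embeds in a direct power of $H$, and its projection to each factor is normal in that factor. For $s=1$ it is a 2-group. For $s\ge3$, each composition factor of $Q$ is $\mathbb Z_2$, or $GL(s,2)$, or $A_{2^s}$ with $s\le\Delta+2$. These satisfy \eqref{eq:twopart}, because $s^2\le3\binom s2$ and $s2^s\le2s(2^s-2)$.

For $s=2$ we have $H=S_4$. Then $Q$ is solvable, its Sylow 3-subgroup is elementary abelian, and it has no nontrivial normal 3-subgroup. Its Fitting subgroup is therefore a 2-group that contains its own centralizer. The Sylow 3-subgroup acts faithfully on this 2-group, and hence on its Frattini quotient $\mathbb F_2^r$. This action is diagonalizable over $\mathbb F_4$, so the Sylow 3-subgroup has order at most $3^r\le|Q|_2^2$. This gives \eqref{eq:twopart}.
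\end{proof}

Triangular automorphisms commute with SC decoding as long as no ties occur, by the same induction as for $LTA(m)$ in \cite{ae}. Write codewords as $x_0c^-+c^+$ with $c^\pm\in\mathcal C^{(\pm)}$. An admissible shear of $x_i$ with $i\ge1$ acts as an automorphism on both $\mathcal C^{(-)}$ and $\mathcal C^{(+)}$, so induction applies. An admissible shear $x_0\to x_0+x^S$ leaves the input of the first recursive call unchanged, and hence also its output $c^-$. It flips the signs of the log-likelihood ratios in the second call on the support of $x^Sc^-\in\mathcal C^{(+)}$. That call then returns $c^++x^Sc^-$, which yields the sheared codeword.

\subsection{How the two branches separate}
We begin with the effect of a single run.

\begin{lm}\label{lm:run}
There is a constant $c$ such that, with $e(u)=\log(L(u)+|u|+4)+c$, every word $u$ and every $k\ge0$ satisfy $L(u)\le\ell(u)\le L(u)+e(u)$ and
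\begin{align}
L(u\mi^k)&\le(L(u)-k)_++e(u), & \lambda(u\mi^k)&\ge2^{k-L(u)-e(u)},\label{eq:minusrun}\\
\lambda(u\pl^k)&\le(\lambda(u)-k)_++1, & L(u\pl^k)&\ge2^{k-\lambda(u)-1}.\label{eq:plusrun}
\end{align}
\end{lm}
\begin{proof}
For any BMS channel, $P_e^+=\mathbb E\min\{p_1,p_2\}=\int_0^1\Pr(p>t)^2\,dt$, where $p_1,p_2$ are independent copies of $p$. Splitting the next integral at $t=Z^2/16$ and applying Cauchy--Schwarz gives
$$Z\le2\,\mathbb E\sqrt p=\int_0^1\frac{\Pr(p>t)}{\sqrt t}\,dt\le\frac Z2+\sqrt{P_e^+\ln(16/Z^2)}.$$
Hence $\ell(v)\le L(v)+\log(L(v)+4)+1$ for every word $v$ that ends with a plus. Next, the recursion for $P_e^-$ and the bound $1-(1-x)^K\ge\frac12\min\{1,Kx\}$ give, for every word $v$,
\begin{equation}\label{eq:ellrun}
\ell(v\mi^k)\le(\ell(v)-k)_++1 .
\end{equation}
If $u$ contains a plus, write $u=v\mi^j$ with $v$ ending in a plus. Since $(L(v)-j)_+\le L(u)$, these two bounds give $\ell(u)\le L(u)+\log(L(u)+|u|+4)+2$. If $u$ contains no plus, then $\ell(u)\le\ell(\varnothing)$. In both cases $\ell(u)\le L(u)+e(u)-1$ with $c=3+\ell(\varnothing)$.

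Now \eqref{eq:minusrun} follows from $L\le\ell$, from \eqref{eq:ellrun}, and from $\lambda\ge1-\chi\ge2P_e$. For \eqref{eq:plusrun}, a plus at least halves $1/\chi-1$ by \eqref{eq:chi}, and $L\ge1-Z\ge\chi/2$ by \eqref{eq:compare}.
\end{proof}

The next lemma compares general channels with erasure recursions, as is done in \cite{yao}. The two inequalities that it uses for those recursions are classical in reliability theory \cite{moore,bem}.

\begin{lm}\label{lm:ratio}
The following hold.
\begin{enumerate}
\item[(a)] We have $\rho>2$, and the ratio $L(\pl u)/L(\mi u)$ does not decrease when a letter is appended to $u$.
\item[(b)] We have $\sigma\ge s\ge2$, where $s=\log\chi(W)^2/\log(1-Z(W)^2)$. On the BEC, $\sigma=s$.
\item[(c)] Every word $u$ has $O\big(\log(2+L(\pl u)+\lambda(\mi u))\big)$ runs.
\end{enumerate}
\end{lm}
\begin{proof}
By convexity,
\begin{equation}\label{eq:convex}
2-x^r\le(2-x)^r\qquad(0\le x\le1,\ r\ge1).
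\end{equation}

(a) By \eqref{eq:Z}, $Z(W^{(-)})>Z(W)$, so $\rho>2$. A plus leaves the ratio unchanged. Suppose that the ratio is $q\ge2$, and put $z=Z(W^{(\mi u)})$. Then \eqref{eq:Z} and \eqref{eq:convex} give
$$Z(W^{(\pl u\mi)})\le z^q(2-z^q)\le z^q(2-z^2)^{q/2}\le Z(W^{(\mi u\mi)})^q .$$

(b) Let a plus act on $[0,1]$ by $z\mapsto z^2$ and a minus by $z\mapsto2z-z^2$. Let $z_u$ and $y_u$ be the images of $Z(W)^2$ and $1-\chi(W)^2$ under $u$. By \eqref{eq:Z} and \eqref{eq:chi},
\begin{equation}\label{eq:sandwich}
Z(W^{(\pl u)})\le z_u,\qquad\chi(W^{(\mi u)})\le1-y_u .
\end{equation}
The bound $s\ge2$ follows from \eqref{eq:compare}. The inequality $1-y_u\le(1-z_u)^s$ holds for the empty word, and both letters preserve it, by \eqref{eq:convex}. Since $\chi\ge1-Z$, we obtain $\chi(W^{(\mi u)})\le\chi(W^{(\pl u)})^s$. On the BEC, the empty word gives equality.

(c) Use the coordinate $\phi(z)=\log\frac z{1-z}$. In it, the two maps have derivatives $2/(1+z)\ge1$ and $2/(2-z)\ge1$. A plus followed by a minus has derivative $4/((1+z)(2-z^2))\ge4/3$. If $\pl\mi$ occurs $J$ times in $u$, then \eqref{eq:sandwich} gives
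$$L(\pl u)+\lambda(\mi u)\ge\phi(y_u)-\phi(z_u)\ge(4/3)^J\big(\phi(y_\varnothing)-\phi(z_\varnothing)\big).$$
The last factor is positive, since $Z^2\le1-\chi<1-\chi^2$. Finally, $u$ has at most $2J+2$ runs.
\end{proof}

\begin{lm}\label{lm:F}
The functions $F$ and $F^*$ are nondecreasing and 1-Lipschitz, and they double when $t$ doubles. Moreover,
$$\max_t\frac{F(t)}t=\frac1\rho,\qquad\max_t\frac{F^*(t)}t=\frac1\sigma,\qquad F(t)\ge\frac t{2\rho-1}.$$
For fixed $0<\delta<1/3$ and all large $t$, there is a word $u$ of length at most $\log t+O(1)$ with
$$L(\pl u)\le(1-\delta)t,\qquad L(\mi u)\ge F(t)-3\delta t.$$
There is also such a word with $\lambda(\mi u)\le(1-\delta)t$ and $\lambda(\pl u)\ge F^*(t)-3\delta t$.
\end{lm}
\begin{proof}
We treat $F$. For $F^*$, exchange $L$ with $\lambda$ and exchange the two letters. Monotonicity and doubling are immediate.

Let $(a,b)\in\mathcal P$ and $0<s<a$. For large $i$, appending pluses realizes $2^i(a,b)$ as $(L(\mi u),L(\pl u))$ with $|u|=O(i)$. By \eqref{eq:step} and Lemma \ref{lm:run}, a further $\lfloor2^is\rfloor$ minuses lower both entries by $2^is+O(i)$. So $(a-s,b-s)$ lies in the closure of $\mathcal P$, which proves the Lipschitz bound.

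By definition, the supremum of $F(t)/t$ is the supremum of $a/b$ over $\mathcal P$. This equals $1/\rho$ by Lemma \ref{lm:ratio}(a), and it is attained by continuity and doubling. For the lower bound on $F$, choose $(a,\rho a)\in\mathcal P$ with $\rho a\le t\le2\rho a$. Then
$$F(t)\ge\max\{a,\ 2a-(2\rho a-t)\}\ge t/(2\rho-1).$$

For the last claim, write $t=2^it'$ with $1\le t'<2$. Let $s$ be the largest multiple of $\delta$ not exceeding $(1-\delta)t'$. There are finitely many possible values of $s$. For each of them, fix $(a,b)\in\mathcal P$ with $b\le s$ and $a\ge F(s)-\delta$. The Lipschitz bound gives $a\ge F(t')-3\delta t'$. The pair $2^i(a,b)$ is realized by one of finitely many words, followed by $i+O(1)$ pluses.
\end{proof}

We now come to the key step. It bounds the length of a word after which the better branch is not yet very good and the worse branch is not yet very bad. On the BEC, a bound of this kind with an unspecified constant is a sharp-threshold statement in the spirit of Friedgut and Kalai \cite{fk}. We need the exact constant, for every channel.

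\begin{lm}\label{lm:sep}
Fix $K>0$. Uniformly over words $u$ of length $k\le m$ with $L(\pl u)\le Km$ and $\lambda(\mi u)\le Km$,
$$k\le\max\big\{F(k+L(\pl u)),\ F^*(k+\lambda(\mi u))\big\}+o(m).$$
\end{lm}
\begin{proof}
We may assume $k\ge\sqrt m$. Let $u_t$ be the prefix of length $t$. By \eqref{eq:step}, both $L(\pl u_t)$ and $\lambda(\mi u_t)$ are at most $(K+1)m$ for all $t$. By Lemma \ref{lm:ratio}(c), $u$ has $O(\log m)$ runs. So some run that starts at a time $s\le\sqrt m$ has at least $m^{1/3}$ letters.

Suppose first that this run consists of minuses. Put $A_t=L(\mi u_t)$ and $B_t=L(\pl u_t)$, so that $B_t\ge2A_t$ by Lemma \ref{lm:ratio}(a). Consider any run of $h$ minuses starting at time $t$. The bound on $\lambda(\mi u_{t+h})$ and \eqref{eq:minusrun} force $h\le A_t+O(\log m)$. In particular,
\begin{equation}\label{eq:start}
B_s-A_s\ge A_s\ge m^{1/3}-O(\log m).
\end{equation}
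Using \eqref{eq:step} and the first half of \eqref{eq:minusrun}, we then find $\eta=O(\log m)$ such that every run of minuses satisfies
$$0\le A_{t+h}-A_t+h\le\eta,\qquad0\le B_{t+h}-B_t+h\le\eta .$$

Let $j$ and $q$ be the numbers of pluses and minuses after time $s$. A plus doubles $B_t-A_t$, and a run of minuses lowers it by at most $\eta$. Distinct runs of minuses are followed by distinct numbers of pluses, so
$$L(\pl u)\ge B_k-A_k\ge2^j(B_s-A_s)-2^{j+1}\eta .$$
Together with \eqref{eq:start}, this gives $2^j=O(m^{2/3})$, and therefore $2^{j+1}\eta=o(m)$.

Next, consider the sum of $A_t$ and the number of minuses between times $s$ and $t$. A plus at most doubles this sum, and a run of minuses raises it by at most $\eta$. Hence $q\le2^jA_s+2^{j+1}\eta$.

Since $k=s+j+q$, the pair $(a,b)=2^j(A_s,B_s)\in\mathcal P$ satisfies
$$a\ge k-o(m),\qquad b-a\le L(\pl u)+o(m).$$
Lemma \ref{lm:F} gives $F(t)\ge\min\{a,\ t-(b-a)\}$ for every $t>0$. Taking $t=k+L(\pl u)$ proves the claim.

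If the long run consists of pluses, put $A_t=\lambda(\pl u_t)$ and $B_t=\lambda(\mi u_t)$. Now $B_t\ge2A_t$ by Lemma \ref{lm:ratio}(b). The bound on $L(\pl u_{t+h})$ and \eqref{eq:plusrun} force $h\le A_t+O(\log m)$ for every run of $h$ pluses. The same argument, with the letters exchanged, gives $F^*(k+\lambda(\mi u))\ge k-o(m)$.
\end{proof}

\subsection{The boundary of the information set}
\begin{lm}\label{lm:threshold}
For the codes of Theorem \ref{thm:main}, every frozen word has $L\le\gamma m+O(\log m)$. Every information word has $L\ge\gamma m-O(\log m)$ and $\lambda=O(\log m)$.
\end{lm}
\begin{proof}
For $\gamma>0$, the information words are those with $\ell\ge\gamma m-1$. The claim follows from Lemma \ref{lm:run} and $\chi\ge1-Z$.

Let $\gamma=0$. Put $\tau=4\log m$, and let $\mathcal B$ be the set of words of length $m$ with $1\le L<\tau$. The \textit{greedy completion} extends a word to length $m$ by appending a minus whenever $L\ge2$ and a plus otherwise. It preserves each of the conditions $L\ge1$ and $L\le4$. The completion of any fixed word lies in $\mathcal B$ for large $m$, so $|\mathcal B|\to\infty$.

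Take a word $w$ of length $m$ with $L(w)\ge\tau$. Let $s<m$ be the largest length of a prefix whose completion has $L<\tau$, and call this completion $\psi(w)$. The completion of the prefix of length $s+1$ has $L\ge\tau>4$. It therefore appends only minuses, and that prefix itself has $L\ge\tau$. So the prefix of length $s$ has $L\ge\tau/2$, and $\psi(w)\in\mathcal B$.

Suppose that $w$ has $j$ pluses after its first $s+1$ letters. Moving them to the end degrades the channel, so $L(w)\ge2^j\tau$. The words $w$ and $\psi(w)$ agree in their first $s$ letters and differ in the next one. Thus $w$ is determined by $\psi(w)$, by $s$, and by the positions of those $j$ pluses. It follows that
\begin{equation}\label{eq:tail}
\sum_{w:\,L(w)\ge\tau}Z(W^{(w)})\le|\mathcal B|\sum_{j\ge0}m^{j+1}m^{-4\cdot2^j}=o(|\mathcal B|).
\end{equation}
Conservation of mutual information gives
\begin{equation}\label{eq:balance}
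0\le\sum_{w\text{ frozen}}I(W^{(w)})-\sum_{w\text{ information}}\big(1-I(W^{(w)})\big)<1 .
\end{equation}
Suppose that some frozen word has $L\ge2\tau+1$. Since $L\le\ell\le2L+1$, all information words then have $L\ge\tau$, and all of $\mathcal B$ is frozen. By \eqref{eq:compare} and \eqref{eq:tail}, the first sum in \eqref{eq:balance} is at least $|\mathcal B|/2$ and the second is $o(|\mathcal B|)$. This is impossible for large $m$.

Now exchange $L$ with $\lambda$ and exchange the letters, noting that moving minuses to the end upgrades the channel. We find that $\mathcal B^*=\{w:1\le\lambda(w)<\tau\}$ satisfies $|\mathcal B^*|\to\infty$ and $\sum_{\lambda(w)\ge\tau}\chi(W^{(w)})=o(|\mathcal B^*|)$. If some information word has $\lambda\ge2\tau$, then all frozen words have $\lambda\ge\tau$, by \eqref{eq:compare}. The first sum in \eqref{eq:balance} is then $o(|\mathcal B^*|)$ and the second is at least $|\mathcal B^*|/2$. This is again impossible.
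\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The general properties of $\alpha_\gamma$ follow from Lemma \ref{lm:F}. Put
$$\nu=\min\big\{m,\ \max\{F((1+\gamma)m),F^*(m)\}\big\}=m(1-\alpha_\gamma(m)).$$
By Lemma \ref{lm:group} with $\Delta=m$, it suffices to prove that $\log\kappa(\mathcal C^m)=m-\nu+o(m)$. Fix a small $\delta>0$, with $\delta<\gamma$ if $\gamma>0$.

\textit{Lower bound.} Let $k=\lceil\nu+\delta m\rceil$ and $h=m-1-k$. We show that $\kappa(\mathcal C^m)\ge2^h$ for large $m$. This is trivial if $h\le0$. Otherwise, it suffices to show that $\{k+1,\dots,m-1\}$ is 0-admissible.

If it is not, there are words $u,v$ of lengths $k,h$ such that $\mi uv$ is an information word and $\pl u\mi^h$ is frozen. Lemma \ref{lm:threshold} and \eqref{eq:step} give
$$k+\lambda(\mi u)\le m+O(\log m),\qquad k+L(\pl u)\le(1+\gamma)m+O(\log m).$$
Lemmas \ref{lm:F} and \ref{lm:sep} now yield $k\le\nu+o(m)$, which contradicts the choice of $k$.

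\textit{Upper bound.} Let $k=\lfloor\nu-4\delta m\rfloor$, which is $\Omega(m)$ for small $\delta$ by Lemma \ref{lm:F}. Fix an integer $r$ with $2^r\delta>\gamma+2$. We claim that $S=\{k+1,\dots,k+r\}$ is not 0-admissible for large $m$.

Suppose first that $\nu\le F((1+\gamma)m)$. Lemma \ref{lm:F}, applied with $\delta/(1+\gamma)$, gives a word $u$ of length $O(\log m)$ with $L(\pl u)\le(1+\gamma-\delta)m$ and $L(\mi u)\ge k+\delta m$. Consider
$$w=\mi u\,\mi^{k-|u|}\,\pl^r\,\mi^{m-1-k-r},\qquad w'=\pl u\,\mi^{m-1-|u|}.$$
We have $L(w)\ge2^r\delta m-m>(\gamma+1)m$, so $w$ is an information word by Lemma \ref{lm:threshold}. If $\gamma>0$, then \eqref{eq:minusrun} gives $L(w')\le(\gamma-\delta)m+O(\log m)$. If $\gamma=0$, it gives $\lambda(w')\ge2^{\delta m-O(\log m)}$. In both cases $w'$ is frozen, so $S$ is not 0-admissible.

Otherwise $\nu\le F^*(m)$. Lemma \ref{lm:F} gives a word $u$ of length $O(\log m)$ with $\lambda(\mi u)\le(1-\delta)m$ and $\lambda(\pl u)\ge k+\delta m$. Consider
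$$w=\mi u\,\pl^{m-1-|u|},\qquad w'=\pl u\,\pl^{k-|u|}\,\mi^r\,\pl^{m-1-k-r}.$$
By \eqref{eq:plusrun}, $L(w)\ge2^{\delta m-O(\log m)}$, while $\lambda(w')\ge2^r\delta m-m>m$. Again $w$ is an information word and $w'$ is frozen. This proves the claim.

If some admissible set had $r$ elements in $\{1,\dots,k+r\}$, operations 1--3 would make $S$ 0-admissible. Hence $\kappa(\mathcal C^m)\le m^{r+1}2^{m-k}$. Letting $\delta\to0$ in the two bounds proves the asymptotic formula.

\textit{The BEC with $\epsilon=1/2$.} Exchanging the letters exchanges $L$ and $\lambda$, so $F=F^*$. Here $L(\pl)=2$ and $L(\mi)=\log(4/3)$. Thus $4<\rho<5$ and $1-1/\rho=\log_43$. The empty word shows that $F(t)=t/\rho$ when $t$ is a power of two.

Conversely, let $F(t)=t/\rho$. Then there are pairs $(a,b)\in\mathcal P$ with $b\to t$ and $b/a\to\rho$. Consider the word $u$ of such a pair with $q=b/a<8$. Suppose that a minus of $u$ follows the prefix $v$. Put $z=Z(W^{(\mi v)})$ and $y=Z(W^{(\pl v)})\le z^4$. By Lemma \ref{lm:ratio}(a), and since $-\log(1-x)/x$ is increasing,
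$$8>q\ge\frac{\log(1-(1-y)^2)}{\log(1-(1-z)^2)}\ge\Big(\frac{1-y}{1-z}\Big)^2\ge(1+z+z^2+z^3)^2 .$$
This forces $z<0.8$. So this minus lowers $L(\mi v)$ by $\log(2-z)>1/4$, while it lowers $L(\pl v)$ by at most 1.

Let $(a',b')=2^{-j}(L(\mi u),L(\pl u))$, where $j$ is the number of pluses in $u$. Summing the normalized decrements over all minuses gives $0\le2-b'\le4(2/\rho-a')$. Substituting $a'=b'/q$, we obtain
$$2\,\frac{1-4/\rho}{1-4/q}\le b'\le2 .$$
Hence $b'\to2$ as $q\to\rho$. Since $b/b'$ is always a power of two, so is $t$.

\subsection{Proof of Theorem \ref{thm:below}}
Let $\theta$ be the smallest value of $\ell$ on an information word. Every word of length $m$ has $e(w)=O(m)$. By Lemma \ref{lm:run}, frozen words have $L\le\theta$ and information words have $L\ge\theta-O(m)$.

For every $\beta\in(0,1/2)$, the fraction of words with $L\ge2^{\beta m}$ tends to $I(W)$ \cite{telatar}. So $\theta\ge2^{0.4m}$ for large $m$. All but $o(n)$ words have at most $0.55m$ pluses, so \eqref{eq:double} also gives $\theta\le2^{0.6m}$.

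\textit{Lower bound.} Let $S$ consist of any $d$ of the last $h=\lfloor m/4\rfloor$ positions. Let $\mi uv$ be an information word, where $v$ has length $h$ and contains $j$ pluses. Let $v'$ be obtained from $v$ by setting the letters indexed by $S$ to minus. By \eqref{eq:double}, $L(\mi u)\ge2^{-j}(\theta-O(m))\ge2^{0.1m}$. Since $2^d<\rho$, Lemma \ref{lm:ratio}(a) and \eqref{eq:double} give
$$L(\pl uv')\ge2^{j-d}\big(\rho L(\mi u)-m\big)\ge\big(2^{-d}\rho-o(1)\big)\theta>\theta .$$
So $S$ is 0-admissible, and $\kappa(\mathcal C^m)\ge\binom hd$. If $\rho>4$, then $d\ge2$ and these shears are not affine. The bound $\Omega(m^2)$ comes from $LTA(m)$.

\textit{Upper bound.} Fix $i$, and let $\rho_i$ be the parameter $\rho$ of the channel $W^{(\pl^i)}$. Fix an integer $r$ with $2^r>2\rho_i-1$, and then a small $\delta>0$. Lemma \ref{lm:F}, applied to this channel, gives a word $u$ of length at most $0.6m+O(1)$ with
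$$L(\pl^i\pl u)\le(1-\delta)\theta,\qquad L(\pl^i\mi u)\ge\Big(\frac1{2\rho_i-1}-3\delta\Big)\theta .$$
Put $k=m-r-i-1-|u|$. For small $\delta$ and large $m$, the word $\pl^i\mi u\,\mi^k\pl^r$ has $L>\theta$ and is an information word, while $\pl^i\pl u\,\mi^{k+r}$ is frozen. So the set of the last $r$ positions is not $i$-admissible. By operations 1--3, no set of size at least $r$ is $i'$-admissible for any $i'\ge i$.

Taking $i=0$ shows that all admissible sets have at most $d'$ elements. Moreover, for large $i$ we have $\rho_i\le2L(\pl^i)/(L(\pl^i)-1)$, which tends to 2. So $\rho_{i_0}<5/2$ for some fixed $i_0$. Taking $i=i_0$ and $r=2$ shows that $i'$-admissible sets have at most one element when $i'\ge i_0$. Hence $\kappa(\mathcal C^m)=O(m^{d'}+m^2)$, and Lemma \ref{lm:group} with $\Delta=d'$ completes the proof.

\section{Conclusion}
We estimated the order of the full automorphism group of polar codes designed for a fixed BMS channel with $0<I(W)<1$. At rate $I(W)$, the logarithm of the order is $n^{\alpha_0(m)+o(1)}$ with $\alpha_0\ge1/2$, so almost all automorphisms are non-affine. At a fixed positive rate below capacity, this logarithm is bounded by a power of $\log n$. The automorphisms behind our lower bounds are triangular and are absorbed by the SC decoder, which agrees with the conclusion of \cite{ivanov} on permutation decoding.

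Two questions remain open. We do not know whether the infimum that defines $\sigma$ is attained at the empty word for every channel, as it is for the BEC. When $d'>\max\{2,d\}$, we also have not determined how the order varies between the two bounds of Theorem \ref{thm:below}.

\end{document}
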